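\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\bV}{\mathbf V}
\newcommand{\fv}{\mathfrak v}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
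\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The Parameter Cost of Amortized Langevin Policy Iteration:\\ Lower and Upper Bounds Beyond the Linear-Quadratic Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score--Hamiltonian policy iteration replaces one Langevin dynamics per state by a single parametric sampler, and the replacement is exact in linear-quadratic models. We study how far this extends to control-affine models with a constant control matrix of full column rank and quadratic critics. Under smoothness and growth conditions, an exact finite-dimensional actor exists only if the control cost is quadratic. We then fix a polynomial cost of degree at least four with positive leading form, and take states uniform on a cube in $\R^d$. Let $m$ be the least number of parameters, depending continuously on the critic, that reproduces the Langevin policy to accuracy $e^{-L}$ for every critic path that starts at zero and has unit Lipschitz constant. For $L\geq C\ln(2d)$ we determine $\ln m$ up to constants independent of $d$ and $L$: it is of order $\sqrt{L\ln(2+d^2/L)}$ if $L\leq d^2$, and of order $d\ln(2+L/d^2)$ otherwise. For fixed $d$ we obtain the exact exponent, $m=L^{d+n_*+o(1)}$, where $n_*$ is the dimension of the largest block of interacting controls. The lower bounds hold for every architecture and limit how small the projection defect of the actor flow can be. The upper bounds count parameters, not sampling cost.
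\end{abstract}
\noindent\textbf{Keywords.} Policy iteration; Relaxed control; Langevin dynamics; Amortized sampler; Nonlinear width; Lie brackets.

\section{Introduction}\label{sec:intro}
In entropy-regularized relaxed control \citep{wang2020} the optimal policy is a Gibbs law, and several recent algorithms approach it by Langevin dynamics in the control variable. \citet{feng2025} and \citet{fengshao2026} run these dynamics jointly with a value iteration in a fictitious time. \citet{siska2026} and \citet{zhu2026a} analyze the analogous flow for Markov decision processes. These iterations keep one law for each state. \citet{feng2026} amortize them by projecting the Langevin velocity onto the parameters of one conditional sampler, called the actor. They prove that the projection loses nothing for linear-quadratic models with quadratic critics, and \citet{zhu2026b} prove the corresponding closure in discrete time. For other costs, such as the double wells in the experiments of \citet{feng2026}, the scheme discards part of the velocity, called the projection defect. We ask how many parameters are needed to make this defect small.

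Two other lines of work bear on the question. For parametric Fokker--Planck solvers, \citet{liu2022} and \citet{boffi2023} bound the error from above in terms of the velocity error, and \citet{zuyev2024} bound Kolmogorov widths of bilinear reachable sets from above. In the other direction, Lie algebras have long been used to exclude \emph{exact} finite-dimensional realizations, in nonlinear filtering \citep{hazewinkel1983,kang2024} and in interest-rate models \citep{bjork2001}. Such arguments do not say how well a realization of a given size can approximate. We are not aware of earlier lower bounds on the defect that hold for all parametrizations.

Our starting point is that the Langevin generators of two different critics do not commute, so the policy remembers the order in which the critics appeared. For a quadratic cost, the commutators span a finite-dimensional space. For a quartic cost, brackets of length $O(k)$ produce velocities with arbitrary polynomial coefficients of degree $k$ in the state and the interacting controls. We show that this dimension is present, quantitatively, in the set of policies that a moving critic can produce.

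To describe the results, consider a control-affine model with a constant control matrix of full column rank, quadratic critics, and a fixed polynomial control cost of degree at least four with positive leading form. Let $m(d,\eps)$ be the number of continuous parameters needed to reproduce the Langevin policy within $L^1$ error $\eps=e^{-L}$ on $[-1,1]^d$, for all Lipschitz critic paths in the class of Section \ref{sec:tracking}. Theorem \ref{thm:main} shows, uniformly in $d$ and $L\geq C\ln(2d)$, that
\begin{equation}\label{eq:Psi}
\ln m(d,\eps)\asymp\Psi(d,L):=
\begin{cases}
\sqrt{L\ln(2+d^2/L)},&L\leq d^2,\\[2pt]
d\ln(2+L/d^2),&L>d^2.
\end{cases}
\end{equation}
For a large fixed $s$ and large $d$, accuracy $d^{-s}$ therefore costs $d^{\Theta(\sqrt s)}$ parameters, and the cost becomes exponential in $d$ at accuracy $e^{-d^2}$. For fixed $d$, the cost is $L^{d+n_*+o(1)}$. This is the size of a spectral grid in the state and the largest block of interacting controls, so in this limit no nonlinear architecture improves the exponent of a grid. For general smooth costs of polynomial growth, Proposition \ref{prop:rigid} shows that exactness characterizes the quadratic ones.

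Two restrictions should be kept in mind. First, the bounds are worst-case over critic paths. Some uniformity is unavoidable, because a single run of the iteration traces a curve, and the linear-quadratic exactness that we seek to extend also holds for all quadratic critics at once. Second, the upper bounds concern the number of parameters. We do not claim that they are attained by the projected flow of a cheap sampler.

The use of the Borsuk--Ulam theorem for continuous parametrizations is due to \citet{devore1989}. Our choice of one new direction at a time is a quantitative form of the accessibility argument of \citet{krener1974}. One upper bound matches truncated iterated-integral expansions \citep{fliess1981} on short intervals, as in \citet{lyons2004}.

Section \ref{sec:setting} recalls the actor flow and relates its defect to a width. Section \ref{sec:main} proves the lower and upper bounds. Section \ref{sec:exact} treats exactness, and Section \ref{sec:examples} applies the results to double-well costs.

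\section{Relaxed control problems and the amortized actor flow}\label{sec:setting}
This section fixes the model and the quantity to be estimated. The state is $x\in\R^d$, the control is $u\in\R^n$, and $\lambda>0$ is the entropy parameter. The symbols $\nabla$, $\Delta$ and $\partial_i$ act on $u$.

\subsection{The control-affine model}
We take drift $b_0(x)+Bu$, diffusion coefficient $\sigma(x)$ and reward $f_0(x)-c(u)$, where $B\in\R^{d\times n}$ has rank $n$. For a critic $v$, the control gradient of the Hamiltonian is $z(x)-\nabla c(u)$ with $z=B^\top\nabla_xv$. Thus the actor sees the critic only through $z$. Quadratic critics give the space
\[
\cV=\{B^\top\nabla_xv:\ v\text{ a polynomial of degree at most }2\},\qquad
\Big\|z^0+\sum_{j=1}^dx_jz^j\Big\|_*:=\sum_{j=0}^d|z^j|.
\]
It contains all constant vectors. Moreover, for each unit vector $e\in\R^n$ and each $j\leq d$,
\begin{equation}\label{eq:tilts}
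\text{some }z\in\cV\text{ satisfies }e\cdot z(x)=x_j\text{ and }\|z\|_*\leq3d\,\mathrm{cond}(B).
\end{equation}
Indeed, with $b=Be$, take $z=B^\top Px$ for the symmetric matrix $P=(be_j^\top+e_jb^\top)/|b|^2-b_jbb^\top/|b|^4$.

The sampling law $\rho$ is uniform on $Q=[-1,1]^d$, so $|z(x)|\leq\|z\|_*$ on its support. We write $|g|_p$ for the $L^p(du)$ norm at a fixed state, and $\|g\|_1=\int|g|_1\,d\rho$.

An actor is a sampler $T_\phi(x,\xi)$, $\phi\in\R^m$, with reference noise $\xi\sim\omega$ and density $\pi_\phi(x,\cdot)$. Its Langevin velocity is
\[
\bV_{z,\phi}(x,u)=z(x)-\nabla c(u)-\lambda\nabla\ln\pi_\phi(x,u).
\]
The actor flow of \citet[Section 3.1]{feng2026} chooses $\dot\phi$ to minimize the $L^2(\omega\otimes\rho)$ norm of
\begin{equation}\label{eq:defect}
\mathbf e=\partial_\phi T_\phi(x,\xi)\,\dot\phi-\bV_{z,\phi}(x,T_\phi(x,\xi)).
\end{equation}
The minimal squared norm is the projection defect.

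\begin{assumption}\label{ass:cost}
The cost $c$ is a polynomial of degree $q\geq4$, and its homogeneous part $c_q$ of degree $q$ is positive on $\R^n\setminus\{0\}$.
\end{assumption}
This assumption is in force until the end of Section \ref{sec:main}. Call $c$ \emph{indecomposable} if no proper nonzero subspace is invariant under all the Hessians $\nabla^2c(u)$. Splitting $\R^n$ orthogonally into minimal invariant subspaces writes $c$ as a sum of indecomposable costs, one on each block. Fix such a splitting, and let $n_*$ be the largest dimension of a block. Constants $C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $c$ (hence on $n$), on $\lambda$, and on an upper bound for the condition number $\mathrm{cond}(B)$. In particular, they do not depend on $d$.

\subsection{Tracking a moving critic}\label{sec:tracking}
Let $\cZ$ be the set of Lipschitz paths $z:[0,1]\to\cV$ with $z_0=0$ and $\|\dot z_\tau\|_*\leq1$, with the uniform topology. Let $\gamma\propto e^{-c/\lambda}$ be the Gibbs policy of the zero critic. For $z\in\cZ$, the pointwise iterate $\pi^z_\tau(x,\cdot)$ is the density of
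\begin{equation}\label{eq:langevin}
du_\tau=\big(z_\tau(x)-\nabla c(u_\tau)\big)d\tau+dW_\tau,\qquad u_0\sim\gamma,
\end{equation}
where $W$ is a Brownian motion with covariance $2\lambda I$ per unit time. This diffusion does not explode. Its generator is $\cL^z_\tau=\lambda\Delta+(z_\tau-\nabla c)\cdot\nabla$, with formal adjoint $A^z_\tau$. Its forward propagator $\sP^z_{t,s}$ is a contraction of $L^1(du)$. For a $C^1$ curve $y$ of Schwartz functions we have Duhamel's formula
\begin{equation}\label{eq:duhamel}
y_t=\sP^z_{t,s}y_s+\int_s^t\sP^z_{t,r}(\partial_r-A^z_r)y_r\,dr,
\end{equation}
which follows by pairing $y$ with bounded solutions of the backward equation.

\begin{definition}\label{def:width}
For $m\geq1$ and $\eps>0$, let
\[
w_m=\inf\ \sup_{z\in\cZ}\big\|\pi_1^z-\pi_{\Phi(z)}\big\|_1,\qquad m(d,\eps)=\min\{m\geq1:\ w_m\leq\eps\},
\]
where the infimum is over all continuous maps $\Phi:\cZ\to\R^m$ and all families $(\pi_\phi)_{\phi\in\R^m}$ of policies.
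\end{definition}
No regularity in $\phi$ is required of the family. For a given $\Phi$, the best error lies between $\frac12\operatorname{osc}\Phi$ and $\operatorname{osc}\Phi$, where
\[
\operatorname{osc}\Phi=\sup\big\{\|\pi^z_1-\pi^{z'}_1\|_1:\ \Phi(z)=\Phi(z')\big\}.
\]

The next lemma converts lower bounds on $w_m$ into lower bounds on the defect. It is a version of a known entropy estimate \citep{bogachev2016,boffi2023}, and we include a proof for our setting.

\begin{lemma}\label{lem:defect}
Let $T_\phi$ be $C^1$ in $\phi$, with positive densities that are $C^1$ in $u$. Let $z\in\cZ$, let $(\phi_\tau)$ be absolutely continuous, and put $\hat u_\tau=T_{\phi_\tau}(x,\xi)$. Suppose that $\int_0^1\E(|\nabla c|+|\nabla\ln\pi_{\phi_\tau}|)(\hat u_\tau)\,d\tau<\infty$ for $\rho$-a.e.\ $x$. With $\mathbf e_\tau$ as in \eqref{eq:defect} and $\cD=\int_0^1\int\E|\mathbf e_\tau|^2d\rho\,d\tau$,
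\[
\|\pi_{\phi_1}-\pi^z_1\|_1\leq\|\pi_{\phi_0}-\gamma\|_1+\sqrt{\cD/(2\lambda)}.
\]
\end{lemma}
\begin{proof}
Assume $\cD<\infty$, and fix $x$ and a bounded continuous function $\chi$. The function $g(\tau,u)=\ln\E[e^{\chi(u_1)}\mid u_\tau=u]$ is bounded and solves $(\partial_\tau+\cL^z_\tau)g=-\lambda|\nabla g|^2$. Let $\eta$ be a smooth cutoff at scale $R$. The chain rule and an integration by parts in the score term give
\begin{align*}
\frac{d}{d\tau}\E[(\eta^2g)(\hat u_\tau)]
&=\E\big[(\partial_\tau+\cL^z_\tau)(\eta^2g)+\mathbf e_\tau\cdot\nabla(\eta^2g)\big]\\
&\leq\frac1{4\lambda}\E|\eta\mathbf e_\tau+4\lambda\nabla\eta|^2+|\chi|_\infty\E\big[|\cL^z_\tau\eta^2|+|\mathbf e_\tau||\nabla\eta^2|\big].
\end{align*}
Integrate in $\tau$, let $R\to\infty$, and apply Jensen's inequality at $\tau=0$. With $\bar\pi=\sP^z_{1,0}\pi_{\phi_0}$,
\[
\int\chi\,\pi_{\phi_1}du-\ln\int e^\chi\bar\pi\,du\leq\frac1{4\lambda}\int_0^1\E|\mathbf e_\tau|^2d\tau.
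\]
The supremum of the left side over $\chi$ is $\mathrm{KL}(\pi_{\phi_1}\|\bar\pi)$. Pinsker's inequality, $L^1$ contraction and integration in $x$ finish the proof.
\end{proof}

\section{The parameter cost of amortization}\label{sec:main}
We state the main result first. Sections \ref{sec:algebra}--\ref{sec:lower} prove a nonasymptotic lower bound, Section \ref{sec:upper} proves two upper bounds, and Section \ref{sec:combine} combines them.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:cost} hold, let $d\geq n$, and write $L=\ln(1/\eps)$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, with $\Psi$ as in \eqref{eq:Psi},
\[
C^{-1}\Psi(d,L)\leq\ln m(d,\eps)\leq C\,\Psi(d,L)\qquad\text{whenever }L\geq C\ln(2d).
\]
\item[(ii)] There is a constant $C_d$, depending also on $d$, such that
\[
C_d^{-1}\Big(\frac L{\ln L}\Big)^{d+n_*}\leq m(d,\eps)\leq C_d\,L^{d+n_*}\qquad\text{whenever }L\geq C_d.
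\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:defect}
Suppose that an actor update assigns to each $z\in\cZ$ a parameter path as in Lemma \ref{lem:defect}, with $\phi_1$ continuous in $z$. If $\|\pi_{\phi_0}-\gamma\|_1\leq\eps/2$ and $\cD\leq\lambda\eps^2/2$ for every $z\in\cZ$, then the actor has at least $m(d,\eps)$ parameters.
\end{corollary}
\begin{proof}
Take $\Phi(z)=\phi_1$ in Definition \ref{def:width} and apply Lemma \ref{lem:defect}.
\end{proof}
The continuity hypothesis holds for the projected flow, damped or not, when $\phi_0$ is fixed, the right-hand side is locally Lipschitz, and solutions exist on $[0,1]$.

\subsection{Lie brackets of the Langevin generators}\label{sec:algebra}
The component of \eqref{eq:langevin} in one block solves an equation of the same form, and passing to a marginal does not increase $L^1$ distances. For the lower bound it therefore suffices to separate the marginals on a largest block. In Sections \ref{sec:algebra}--\ref{sec:lower} we work on that block: we write $n$ for $n_*$, take $c$ indecomposable, and let elements of $\cV$ act through their projections.

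Identify a vector field $Y$ with the operator $Y\cdot\nabla$. A Lie algebra $\fm\subset\mathfrak{gl}_n(\CC)$ has \emph{infinite type} if there are nonzero homogeneous polynomial vector fields of arbitrarily high degree whose Jacobians lie in $\fm$ at every point. We use Cartan's classification, proved by \citet{guillemin1967}: \emph{if $\fm$ has infinite type and acts irreducibly on $\CC^n$, then it is $\mathfrak{gl}_n(\CC)$, $\mathfrak{sl}_n(\CC)$, $\mathfrak{sp}(\Omega)$ or $\mathfrak{sp}(\Omega)\oplus\CC I$, where $\Omega$ is a symplectic form.}

\begin{lemma}\label{lem:algebra}
In suitable orthonormal coordinates, the real Lie algebra $\mathfrak g$ generated by $\cL_0=\lambda\Delta-\nabla c\cdot\nabla$ and $\partial_1,\dots,\partial_n$ contains $u_1^3\partial_1$ and all the fields $u_l\partial_i$.
\end{lemma}
\begin{proof}
Let $\fv$ consist of the polynomial vector fields in $\mathfrak g$. It is closed under differentiation, and it contains the constants and $\nabla\partial^\alpha c$ for $|\alpha|\geq1$. Let $\fm$ be the Lie algebra of matrices $M$ with $Mu\in\fv$. Taking $|\alpha|=q-2$ shows that $\fm$ contains all Hessians of $c_q$.

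\emph{Step 1: $I\in\fm$.} Split $\R^n$ orthogonally into minimal subspaces $U_a$ invariant under the Hessians of $c_q$. Then $c_q$ is the sum of its restrictions to them. The Hessians at points of $U_a$ vanish on $U_a^\perp$. They generate a Lie algebra $\fh_a\subset\fm$ that is irreducible on $U_a$ and closed under transposition. It contains a matrix of nonzero trace, because a positive form is not harmonic. Hence the Frobenius projection $Z$ of $I_{U_a}$ onto $\fh_a$ is symmetric and nonzero. For $M,M'\in\fh_a$,
\[
[M,Z]:M'=Z:[M^\top,M']=\mathrm{Tr}[M^\top,M']=0.
\]
Thus $Z$ commutes with $\fh_a$, and by irreducibility it is a multiple of $I_{U_a}$. Summing over $a$ gives $I\in\fm$.

\emph{Step 2: $\fm=\mathfrak{gl}_n(\R)$.} The map $\ad(u\cdot\nabla)$ has eigenvalue $-2$ on $\Delta$, and eigenvalue $j-1\geq-1$ on homogeneous fields of degree $j$. Hence $\nabla c\in\fv$, and $\fv$ contains the homogeneous parts of its elements. By Taylor's formula, every Jacobian of a field in $\fv$ lies in $\fm$. In particular, $\fm$ contains all Hessians of $c$, so it is irreducible on $\R^n$.

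Suppose that a real matrix commutes with all these Hessians. Then so do its symmetric part, which must be scalar, and its skew part $S$. The symmetric tensor $\nabla^3c$ satisfies
\[
\nabla^3c(Sa,a',a'')=-\nabla^3c(a,Sa',a'')=\nabla^3c(a,a',Sa'')=-\nabla^3c(Sa,a',a'').
\]
So $c$ is at most quadratic on the line $\R Sa$, and Assumption \ref{ass:cost} forces $S=0$. The commutant is therefore $\R I$, and the complexification $\fm_\CC$ is irreducible.

Let $e$ maximize $c_q$ on the unit sphere, so that $\nabla c_q(te)=qc_q(e)t^{q-1}e$. The fields $\nabla\partial_e^{q-3}c_q$ and $\nabla\partial_e^{q-4}c_q$ lie in $\fv$ and are tangent to $\R e$. On this line they are nonzero multiples of $t^2\partial_t$ and $t^3\partial_t$. Since $[t^2\partial_t,t^j\partial_t]=(j-2)t^{j+1}\partial_t$, the algebra $\fm_\CC$ has infinite type. It contains $I$, so it is either $\mathfrak{gl}_n(\CC)$, or $\mathfrak{sp}(\Omega)\oplus\CC I$ with $n\geq4$. In the second case, the Lie derivative of $\Omega$ along $\nabla c_q$ equals $\frac2n(\Delta c_q)\Omega$. This form is closed, so $d(\Delta c_q)\wedge\Omega=0$, and $\Delta c_q$ is constant because $n\geq4$. But $\Delta c_q$ is a nonzero form of degree $q-2$, a contradiction.

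\emph{Step 3: the cubic field.} Some derivative of $\nabla c_q$ of order $q-4$ is a cubic field with nonzero divergence. Choose orthonormal coordinates in which the coefficient $\kappa$ of $u_1^2$ in this divergence is nonzero. Project the field onto the joint eigenspace of the maps $\ad(u_i\partial_i)$ with eigenvalues $(2,0,\dots,0)$. This gives
\[
Y=b_1u_1^3\partial_1+u_1^2\sum_{j>1}b_ju_j\partial_j\in\fv,\qquad 3b_1+\sum_{j>1}b_j=\kappa.
\]
If $j>1$ and $b_j\neq0$, then $u_1^2\partial_j=[\partial_j,Y]/b_j\in\fv$, and
\[
[u_1\partial_j,Y]=(b_j-b_1)u_1^3\partial_j,\qquad[u_1^2\partial_j,[\partial_1,Y]]=(2b_j-6b_1)u_1^3\partial_j.
\]
The two factors cannot both vanish. So $\fv$ contains $[u_j\partial_1,u_1^3\partial_j]=3u_1^2u_j\partial_j-u_1^3\partial_1$. Subtracting $b_j/3$ times these fields from $Y$ leaves $\frac\kappa3u_1^3\partial_1$.
\end{proof}

Fix these coordinates and put $J=n+d$. By \eqref{eq:tilts}, we can choose $z^{(1)},\dots,z^{(J)}\in\cV$ of norm at most one such that $z^{(i)}=e_i$ for $i\leq n$ and $z^{(n+j)}$ has first component $x_j/(Cd)$. Put $\cL_j=z^{(j)}\cdot\nabla$ for $j\geq1$, and let $A_j$ be the formal adjoint of $\cL_j$ for $j\geq0$. A \emph{bracket of length} $r+1$ in operators $Y_0,\dots,Y_J$ means an expression
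\[
[Y_{i_1},[\cdots[Y_{i_r},Y_j]\cdots]]\qquad\text{with }r\geq0,\ j\geq1.
\]
The \emph{coefficient sum} of a linear combination is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:monomials}
Let $k\geq1$, and let $p(x,u)$ be a monomial of degree at most $k$. The operator $g\mapsto\partial_1(pg)$ is a linear combination of brackets in $A_0,\dots,A_J$ of length at most $Ck$, with coefficient sum at most $(Cd)^k$.
\end{lemma}
\begin{proof}
Taking adjoints changes only the signs of brackets, so we consider $p\,\partial_1$ and the $\cL_j$. By Lemma \ref{lem:algebra}, $\mathfrak g$ contains $u_1^3\partial_1$, $u_1^2\partial_1$ and $u_lu_1\partial_1=\frac12[u_l\partial_1,u_1^2\partial_1]$ for $l>1$. Also $x_ju_1\partial_1=\frac12Cd\,[\cL_{n+j},u_1^2\partial_1]$. For each of these fields $Y$, the map $\ad Y$ is a noncommutative polynomial in $\ad\cL_0,\dots,\ad\cL_J$ of degree at most $C$ and coefficient sum at most $Cd$. If $a$ and $p_0$ do not depend on $u_1$, then
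\[
[au_1\partial_1,p_0\partial_1]=-ap_0\partial_1,\qquad[u_1^i\partial_1,p_0u_1^s\partial_1]=(s-i)p_0u_1^{s+i-1}\partial_1.
\]
Start from $\partial_1$ and use the first identity to insert the variables other than $u_1$. Then raise the power of $u_1$ with $i=2$, using $i=3$ to pass from $s=1$ to $s=3$ when needed. After at most $k$ steps we reach a nonzero integer multiple of $p\,\partial_1$.
\end{proof}

\subsection{From brackets to widths}\label{sec:abstract}
Let $Y_0,\dots,Y_J$ be bounded operators on a real Hilbert space $\sH$, and let $y_0\in\sH$. Suppose that all their norms are at most $\Lambda\geq1$, and let $0<\delta\leq1/(4\Lambda)$. A \emph{signal} is a Lipschitz map $\zeta:[0,\delta]\to\R^J$ with $\zeta(0)=0$ and $\sum_j|\dot\zeta_j|\leq1$. It drives the equation
\begin{equation}\label{eq:bilinear}
\dot y^\zeta_t=\Big(Y_0+\sum_{j=1}^J\zeta_j(t)Y_j\Big)y^\zeta_t,\qquad y^\zeta_0=y_0.
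\end{equation}
The propagator $G_t$ of \eqref{eq:bilinear} satisfies $\|G_t^{\pm1}\|\leq2$.

\begin{lemma}\label{lem:abstract}
Let $m,\ell\geq1$ and $0<\nu\leq1$. Suppose that for every state $y=y^\zeta_t$ and every subspace $S\subset\sH$ with $\dim S<2m$, some bracket $X$ of length at most $\ell$ satisfies $\dist(Xy,S)\geq\nu$. Put $h=\delta/(16m\ell)$. Then every continuous map from signals to $\R^m$ takes the same value at two signals $\zeta,\zeta'$ with
\[
\|y^\zeta_\delta-y^{\zeta'}_\delta\|\geq(\nu h^\ell)^{C_0},
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
We use repeatedly that $1/h\geq64\Lambda m\ell$. Let $\chi(s)=\min(s,1-s)$ on $[0,1]$, and $\chi=0$ elsewhere.

\emph{Step 1: one new direction.} A pulse of type $i$ and duration $t\geq h$ is the signal $s\mapsto\frac h2\chi(s/t)e_i$ on $[0,t]$, where $e_0=0$. Its speed is at most $1/2$. After rescaling time, its propagator $F_i(t)$ extends to an entire function of $t$, with $\|F_i(t)^{\pm1}\|\leq e^{2\Lambda|t|}$ and $F_i(0)=I$. The derivative $\tilde Y_i=F_i'(0)$ equals $Y_0$ for $i=0$ and $Y_0+\frac h8Y_i$ for $i\geq1$.

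Take $y$, $S$ and $X$ as in the hypothesis, and a unit vector $\eta\perp S$ with $\langle\eta,Xy\rangle\geq\nu$. Substitute $Y_i=\frac8h(\tilde Y_i-\tilde Y_0)$, $i\geq1$, in all but the last entry of $X$. For some indices and some $r<\ell$,
\[
\big|\langle\eta,[\tilde Y_{i_1},[\cdots[\tilde Y_{i_r},Y_j]\cdots]]y\rangle\big|\geq\nu(h/16)^r.
\]
The left side equals $|\partial_{t_1}\cdots\partial_{t_r}f(0)|$, where
\[
f(t)=\langle\eta,F(t)^{-1}Y_jF(t)y\rangle,\qquad F(t)=F_{i_r}(t_r)\cdots F_{i_1}(t_1).
\]
Let $f_r$ be the homogeneous part of $f$ of degree $r$. Its mixed difference over $\{1,2\}^r$ equals this derivative. Hence $|f_r(\alpha)|\geq\nu(h/32)^r$ for some $\alpha\in\{1,2\}^r$.

The function $g(s)=f(sh\alpha)$ is entire and bounded by $4\Lambda^2$ on $|s|\leq4$. Apply the two-constants theorem in this disc slit along $[1,2]$, and then Cauchy's estimate on $|s|=1/2$. For an absolute constant $\vartheta\in(0,1)$,
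\[
h^r|f_r(\alpha)|\leq2^r\,4\Lambda^2\Big(\max_{[1,2]}|g|\Big)^\vartheta.
\]
Thus $\max_{[1,2]}|g|\geq\mu:=(\nu h^{3\ell})^{1/\vartheta}$. In other words, fewer than $\ell$ consecutive pulses with durations in $[h,4h]$ have a propagator $F$ with $\dist(F^{-1}Y_jFy,S)\geq\mu$.

\emph{Step 2: many directions along one signal.} We construct a signal $\zeta$, times $0=s_0\leq s_1\leq\dots\leq s_{2m}$, and vectors $\psi_i=G_{s_i}^{-1}Y_{j_i}G_{s_i}y_0$. At stage $i$, apply Step 1 to $y=G_{s_{i-1}}y_0$ and $S=G_{s_{i-1}}\spn(\psi_1,\dots,\psi_{i-1})$. Append the resulting pulses, and let $s_i$ be the time at which they end. Then
\[
\dist\big(\psi_i,\spn(\psi_1,\dots,\psi_{i-1})\big)\geq\mu/2,\qquad\|\psi_i\|\leq4\Lambda^2,\qquad s_{2m}\leq8m\ell h=\delta/2.
\]
Extend $\zeta$ by zero. The singular values of the map $a\mapsto\sum_ia_i\psi_i$ on $\R^{2m}$ have product at least $(\mu/2)^{2m}$, and each is at most $4\Lambda^2\sqrt{2m}$. The $(m+1)$st largest is therefore at least $\mu^2/(16\Lambda^2\sqrt{2m})\geq\varsigma:=\mu^2h^2$. So there is a subspace $E$ of dimension $m+1$ on which $\|\sum_ia_i\psi_i\|\geq\varsigma|a|$.

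\emph{Step 3: a sphere of signals.} Put $\kappa=\varsigma h^4$, $\varrho=\kappa^2h$ and $\varphi_i(t)=\frac4\kappa\chi((t-s_i)/\kappa)$, so that $\int\varphi_i=1$. For $a\in E$ with $|a|=\varrho$, set $\zeta^a=\zeta+\sum_ia_i\varphi_ie_{j_i}$. This is a signal, because its speed is at most $\frac12+4\sqrt{2m}\,h\leq1$. With $G$ the propagator of $\zeta$, the curve $\bar y^a_t=G_t^{-1}y^{\zeta^a}_t$ solves
\[
\frac d{dt}\bar y^a_t=\sum_ia_i\varphi_i(t)\,G_t^{-1}Y_{j_i}G_t\,\bar y^a_t.
\]
The norm of the coefficient has integral at most $\varrho/h\leq1$, and $G_t^{-1}Y_jG_t$ is $16\Lambda^2$-Lipschitz in $t$. The Picard series gives
\[
\Big\|\bar y^a_\delta-y_0-\sum_ia_i\psi_i\Big\|\leq16\Lambda^3\sqrt{2m}\,\kappa\varrho+\Lambda(\varrho/h)^2\leq\varsigma\varrho/2.
\]
Hence $\|\bar y^a_\delta-\bar y^{-a}_\delta\|\geq\varsigma\varrho$, and $\|y^{\zeta^a}_\delta-y^{\zeta^{-a}}_\delta\|\geq\varsigma\varrho/2\geq\mu^6h^{16}$. By the Borsuk--Ulam theorem, a continuous map into $\R^m$ takes equal values at $\zeta^a$ and $\zeta^{-a}$ for some $a$ on this sphere.
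\end{proof}

\subsection{The lower bound}\label{sec:lower}
The Fokker--Planck equation has an unbounded generator and cannot be run backward, so we apply Lemma \ref{lem:abstract} to a Hermite truncation. Write
\[
N_k=\binom{d+n_*+k}{k},\qquad D_k=\binom{d+k}{k}.
\]

\begin{proposition}\label{prop:lower}
If $k,m\geq1$ and $2m\leq N_k$, then $w_m\geq(2dkm)^{-Ck}$.
\end{proposition}
\begin{proof}
\emph{Step 1: truncation.} Let $\sH_K$ be the space of functions $p(u)e^{-|u|^2/2}$ with $\deg p\leq K$, and let $\Pi_K$ be the orthogonal projection onto it. The operators $u_i$ and $\partial_i$ map $\sH_K$ to $\sH_{K+1}$ with norm at most $\sqrt{2K+2}$. So each $A_j$ raises the degree by at most $q$. By weighted Cauchy--Schwarz and Sobolev inequalities, there is a constant $C_1$ such that, for large $K$ and $\Lambda=K^{C_1}$,
\begin{equation}\label{eq:inverse}
|g|_1+|g|_\infty+|u_1g|_2+|A_jg|_2\leq\Lambda|g|_2\qquad(g\in\sH_{2K},\ x\in Q).
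\end{equation}
For $r\geq1$, the function $(|u|^2-\Delta)^r\gamma$ is $\gamma$ times a polynomial of degree at most $2qr$ and coefficient sum at most $(Cr)^{2r}$. Its $L^2$ norm is thus at most $(Cr)^{Cr}$, and $|\gamma-\Pi_K\gamma|_2\leq(Cr)^{Cr}K^{-r}$. Take $r$ to be a small power of $K$, and sum \eqref{eq:inverse} over the higher Hermite degrees. For some $a\in(0,1)$ and $K$ divisible by four, $y_0:=\Pi_{K/4}\gamma$ then satisfies
\begin{equation}\label{eq:initial}
|\gamma-y_0|_1+|\gamma-y_0|_\infty\leq Ce^{-K^a}.
\end{equation}

Set $\sH=L^2(\rho;\sH_K)$, $Y_j=\Pi_KA_j\Pi_K$ and $\delta=\Lambda^{-3}$. Let $y=y^\zeta_t$ solve \eqref{eq:bilinear}, and put $\tilde y=\Pi_{K/2}y$. At each $x\in Q$, the $i$th term of the Picard series of $y$ lies in $\sH_{K/4+qi}$ and has norm at most $(2\Lambda\delta)^i|\gamma|_2$. Therefore
\begin{equation}\label{eq:tail}
|y-\tilde y|_2\leq C2^{-K/(4q)},\qquad|\tilde y-y_0|_\infty\leq C/\Lambda.
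\end{equation}
In particular, for large $K$ we have $\tilde y\geq1/C$ on $Q\times[-1,1]^n$.

Associate with $\zeta$ the path $z\in\cZ$ that vanishes up to time $1-\delta$ and has $z_{1-\delta+t}=\sum_j\zeta_j(t)z^{(j)}$. Then $\pi^z_{1-\delta}=\gamma$. The residual of $y$ in the Fokker--Planck equation is $-(I-\Pi_K)A^z(y-\tilde y)$. By \eqref{eq:duhamel} and \eqref{eq:inverse}--\eqref{eq:tail},
\begin{equation}\label{eq:close}
\|\pi^z_1-y^\zeta_\delta\|_1\leq Ce^{-K^a}.
\end{equation}
Now let $M=\max(M_0,d,k,m)$ and $K=4M^{\lceil2/a\rceil}$, where $M_0$ is a large constant. Then $\Lambda\leq M^C$. The right side of \eqref{eq:close} and the first bound in \eqref{eq:tail} are at most $Ce^{-M^2}$.

\emph{Step 2: the bracket condition.} Let $S\subset\sH$ have dimension less than $2m\leq N_k$. The map $p\mapsto\partial_1(p\tilde y)$ sends the polynomials of degree at most $k$ in $(x,u)$ into $\sH$. By counting dimensions, some such $p$ has $\partial_1(p\tilde y)\perp S$ and mean square one on $[-1,1]^{d+n}$. Apply the identity $\|g\|^2=-2\langle u_1g,\partial_1g\rangle$ and \eqref{eq:inverse} to $g=p\tilde y$. This gives
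\[
\|\partial_1(p\tilde y)\|\geq\frac{\|p\tilde y\|}{2\Lambda}\geq\frac1{C\Lambda}.
\]
A normalized product of Legendre polynomials of total degree at most $k$ has coefficient sum at most $5^k$. So $p$ has coefficient sum at most $5^kN_k^{1/2}\leq M^{Ck}$.

By Lemma \ref{lem:monomials}, $\partial_1(p\,\cdot)$ is a combination of brackets in the $A_j$ of length at most $\ell=\lceil Ck\rceil$, with coefficient sum at most $M^{Ck}$. Since $q\ell\leq K/2$, each of them acts on $\tilde y$ as the same bracket in the $Y_j$ does. Hence some bracket $X$ in the $Y_j$ satisfies $\dist(X\tilde y,S)\geq M^{-Ck}$. Also $\|X(y-\tilde y)\|\leq C(2\Lambda)^\ell e^{-M^2}$. Since $k\leq M$, this error is negligible once $M_0$ is large. The hypothesis of Lemma \ref{lem:abstract} therefore holds with $\nu=M^{-Ck}$, and $h\geq M^{-C}$.

\emph{Step 3: conclusion.} Let $\Phi:\cZ\to\R^m$ be continuous. Lemma \ref{lem:abstract} gives paths $z,z'$ with $\Phi(z)=\Phi(z')$ whose truncated terminal states satisfy $\|y-y'\|\geq M^{-Ck}$. By \eqref{eq:inverse}, $\|y-y'\|^2\leq C\Lambda\|y-y'\|_1$. Together with \eqref{eq:close}, this yields $\operatorname{osc}\Phi\geq M^{-Ck}$ for large $M_0$. Finally, $M\leq(2dkm)^C$.
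\end{proof}

\subsection{Upper bounds}\label{sec:upper}
We return to the full control space $\R^n$. Both upper bounds rest on the following estimate, which also applies to each block separately.

\begin{lemma}\label{lem:entire}
For $z\in\cZ$ and $\tau\in[0,1]$, the density $\pi^z_\tau$ extends to an entire function of $(x,u)$. Its Taylor coefficients are continuous in $z$. For complex $x$ with $\max_j|x_j|\leq2$ and real $u,u'$,
\begin{equation}\label{eq:entire}
|\pi^z_\tau(x,u+iu')|\leq C\exp\big(-|u|^q/C+C|u'|^q\big).
\end{equation}
\end{lemma}
\begin{proof}
Since $\gamma$ is stationary for the zero critic, delaying the path reduces the claim to $\tau=1$. Define the polynomial
\[
\Theta(z,u)=\frac{\nabla c\cdot\nabla c}{4\lambda}-\frac{\Delta c}2-\frac{z\cdot\nabla c}{2\lambda}.
\]
By Girsanov's theorem and It\^o's formula, the law of \eqref{eq:langevin} has density
\[
\exp\Big(\frac{c(u_0)-c(u_1)}{2\lambda}-\int_0^1\Theta(z_\tau(x),u_\tau)d\tau\Big)
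\]
relative to Brownian motion with drift $z_\tau(x)$. Reverse time in that Brownian motion, starting from the endpoint $u+a$, and apply a Cameron--Martin shift. Fix $t\in(0,1]$ and put $\theta_s=(1-s/t)_+$ and $g_s=t^{-1}a\mathbf1_{s<t}-z_{1-s}(x)$. For real $x,u,a$ we obtain
\begin{multline}\label{eq:FK}
\pi^z_1(x,u+a)=\frac{e^{-c(u+a)/(2\lambda)}}{\int e^{-c/\lambda}}\,
\E\exp\Big(-\frac{c(u+W_1)}{2\lambda}-\int_0^1\Theta(z_{1-s}(x),u+W_s+\theta_sa)\,ds\\
+\frac1{2\lambda}\int_0^1g_s\cdot dW_s-\frac1{4\lambda}\int_0^1g_s\cdot g_s\,ds\Big).
\end{multline}
The leading part of $\Theta$ is $|\nabla c_q|^2/(4\lambda)$, which is positive on $\R^n\setminus\{0\}$. By Young's inequality, for real $u$, complex $a$ and bounded complex $z$,
\[
\operatorname{Re}\Theta(z,u+a)\geq-C(1+|a|^{2q-2}),\qquad\operatorname{Re}c(u+a)\geq|u|^q/C-C(1+|a|^q).
\]
The random variable in \eqref{eq:FK} is therefore bounded in $L^2$, locally uniformly in complex $(x,a)$ and uniformly in $z\in\cZ$. Its expectation is entire by Morera's theorem, and continuous in $z$ by uniform integrability. For $\max_j|x_j|\leq2$, its modulus is at most $\exp(C(1+t|a|^{2q-2}+|a|^2/t))$. Take $a=iu'$ and $t=\max(1,|u'|)^{2-q}$.
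\end{proof}

\begin{proposition}\label{prop:upper}
Let $k,r\geq1$ be integers.
\begin{enumerate}
\item[(i)] If $m\geq nN_k$, then $w_m\leq Ce^{-k/C}$.
\item[(ii)] If $m\geq rD_k(qk+1)^{2n}$, then $w_m\leq\big((2k)^C/r\big)^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The density $\pi^z_1$ is a product over at most $n$ blocks. Let $\Phi(z)$ list, for each factor, its Taylor coefficients at the origin of total degree at most $k$ in the state and the controls of that block. Suppose that $\Phi(z)=\Phi(z')$, and let $g$ be the difference of two corresponding factors. For $x\in Q$ and real $|u|\leq R$, the function $s\mapsto g(sx,su)$ vanishes to order $k+1$ at zero. By \eqref{eq:entire}, it is bounded by $Ce^{CR^q}$ on $|s|\leq2$. Schwarz's lemma and the tail bound in \eqref{eq:entire} give
\[
\|g\|_1\leq Ce^{CR^q}2^{-k}+Ce^{-R^q/C}.
\]
Take $R^q$ to be a small multiple of $k$, and add the errors of the factors.

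(ii) Divide $[0,1]$ into $r$ equal intervals. For each such interval $[s,t]$, define
\[
\mathsf T^z_{t,s}=I+\sum_{j=1}^k\int_{s<t_1<\dots<t_j<t}A^z_{t_j}\cdots A^z_{t_1}\,dt_1\cdots dt_j.
\]
This is a combination of the operators $x^\alpha u^{\alpha'}\partial^{\alpha''}$ with $|\alpha|\leq k$ and $|\alpha'|+|\alpha''|\leq qk$. Let $\Phi(z)$ list the coefficients for all the intervals. There are at most $rD_k(qk+1)^{2n}$ of them, and they are continuous in $z$.

Iterating \eqref{eq:duhamel} for constant curves gives, for a Schwartz function $g$,
\[
|(\sP^z_{t,s}-\mathsf T^z_{t,s})g|_1\leq r^{-k-1}\sup_{t_1,\dots,t_{k+1}}|A^z_{t_{k+1}}\cdots A^z_{t_1}g|_1.
\]
At each $x\in Q$, the product on the right is a combination of operators $u^{\alpha'}\partial^{\alpha''}$ with $|\alpha'|+|\alpha''|\leq q(k+1)$ and coefficient sum at most $(2k)^{Ck}$. If $g$ satisfies \eqref{eq:entire}, Cauchy's estimates bound the supremum by $(2k)^{Ck}$. When $\Phi(z)=\Phi(z')$, the operators $\mathsf T$ cancel in each of the $r$ terms of
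\[
\pi^z_1-\pi^{z'}_1=\sum_{[s,t]}\sP^{z'}_{1,t}\big(\sP^z_{t,s}-\sP^{z'}_{t,s}\big)\pi^z_s.
\]
Hence $\operatorname{osc}\Phi\leq2r^{-k}(2k)^{Ck}$.
\end{proof}
The parameters in (ii) are linear combinations of iterated integrals of the critic path, so they can be updated as the critic moves.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:combine}
(ii) For fixed $d$, the number $N_k$ is of order $k^{d+n_*}$. Proposition \ref{prop:upper}(i) with $k=\lceil CL\rceil$ gives the upper bound. For $m=\lfloor N_k/2\rfloor$, Proposition \ref{prop:lower} gives $w_m\geq e^{-C_dk\ln(2k)}$. This exceeds $\eps$ when $k$ is a small multiple of $L/\ln L$.

(i) The sequence $b(k)=\ln D_k$ is increasing and concave with $b(0)=0$, so $b(jk)\leq jb(k)$. Also $D_k>\max(d,k)$ for $k\geq1$. Let $k$ be the least integer with $kb(k)\geq L$. We first show that $\ln m(d,\eps)\asymp b(k)$.

Apply Proposition \ref{prop:upper}(ii) with $r=\lceil(2k)^CD_k\rceil$. The error is at most $D_k^{-k}\leq\eps$, and the number of parameters is at most $D_k^C$. Thus $\ln m(d,\eps)\leq Cb(k)$.

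Conversely, by Proposition \ref{prop:lower} there is an integer constant $j$ such that $w_{\lfloor D_l/2\rfloor}\geq e^{-jlb(l)}$ for all $l\geq1$. Suppose that $L>j^2\ln(d+1)$. Then $L>jb(j)$, so $k>j$. The integer $l=\lfloor(k-1)/j\rfloor\geq1$ satisfies $jlb(l)\leq(k-1)b(k-1)<L$. Hence $m(d,\eps)\geq\lfloor D_l/2\rfloor+1\geq D_l^{1/2}$. Since $k\leq2jl$, we get $\ln m(d,\eps)\geq b(k)/(4j)$.

It remains to compare $b(k)$ with $\Psi$. As $k\geq2$, we have $L\leq kb(k)\leq4L$. If $k\leq d$, then $b(k)\asymp k\ln(2+d/k)$ and $L\asymp k^2\ln(2+d/k)\leq Cd^2$. It follows that $\ln(2+d^2/L)\asymp\ln(2+d/k)$, and so $b(k)\asymp\sqrt{L\ln(2+d^2/L)}$. If $k\geq d$, then $b(k)\asymp d\ln(2+k/d)$ and $L/d^2\asymp(k/d)\ln(2+k/d)\geq1$. Thus $b(k)\asymp d\ln(2+L/d^2)$. The two expressions in \eqref{eq:Psi} are comparable when $L\asymp d^2$, which completes the proof.\hfill$\square$

\section{Exactness outside the linear-quadratic class}\label{sec:exact}
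We now drop Assumption \ref{ass:cost}. Let $c$ be smooth, with all derivatives of polynomial growth and $c(u)\to\infty$ as $|u|\to\infty$. Consider families of positive densities $\pi_\phi(x,u)$ that are smooth in $(\phi,x,u)$ and have finite moments of all orders, with $\phi$ in a nonempty open subset of $\R^m$. Call such a family \emph{exact} if, as functions on $Q\times\R^n$,
\[
-\nabla\cdot(\pi_\phi\bV_{z,\phi})\in E_\phi:=\spn\{\partial_{\phi_i}\pi_\phi:\ i\leq m\}\qquad\text{for all }\phi\text{ and all }z\in\cV.
\]
This is the continuity equation for a sampler whose projection defect vanishes for all parameters and all quadratic critics.

\begin{proposition}\label{prop:rigid}
An exact family exists, for some finite $m$, if and only if $c$ is a quadratic polynomial.
\end{proposition}
\begin{proof}
For quadratic $c$, the Gaussian policies with affine mean and state-independent covariance are exact \citep[Section 4]{feng2026}.

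Conversely, take an exact family and restrict it to a small open set on which $\dim E_\phi$ is maximal. Let $\mathfrak t$ consist of the linear differential operators $P$ in $u$, with smooth coefficients in $(x,u)$, such that $P\pi_\phi\in E_\phi$ on this set. Evaluating at finitely many points $(x,u)$ and using Cramer's rule gives $P\pi=\xi_P\pi$ for a smooth vector field $\xi_P$ in $\phi$. Operators in $u$ commute with derivatives in $\phi$, so $[P,P']\pi=[\xi_{P'},\xi_P]\pi$. Thus $\mathfrak t$ is a Lie algebra, and so is the set $\mathfrak t^*$ of adjoints. The latter contains $\lambda\Delta-\nabla c\cdot\nabla$ and $z\cdot\nabla$ for every $z\in\cV$.

Fix a unit vector $e$, choose $a$ with $B^\top a=e$, and put $l(x)=a\cdot x$. The critics $l$ and $l^2/2$ show that $\partial_e$ and $l\partial_e$ lie in $\mathfrak t^*$. Taking brackets,
\begin{equation}\label{eq:rigid}
l^j\,\nabla\partial_e^rc\cdot\nabla\in\mathfrak t^*\qquad(r\geq1,\ 0\leq j\leq r).
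\end{equation}
Let $g=\partial_e^mc$. The $m+1$ functions $l^j\nabla\cdot(\pi_\phi\nabla g)$, $0\leq j\leq m$, lie in $E_\phi$ and are therefore linearly dependent. This forces $\nabla\cdot(\pi_\phi\nabla g)=0$. Testing against $g$ times a cutoff gives $\int|\nabla g|^2\pi_\phi\,du=0$. So $\partial_e^mc$ is constant for every $e$, and $c$ is a polynomial.

Suppose that its degree $q$ is at least three, and let $e$ maximize $|c_q|$ on the unit sphere. Then $\nabla\partial_e^{q-1}c=q!\,c_q(e)e\neq0$. By \eqref{eq:rigid}, the operator $Y=l\,\nabla\partial_e^{q-2}c\cdot\nabla$ lies in $\mathfrak t^*$, and
\[
[l^j\partial_e,Y]=q!\,c_q(e)\,l^{j+1}\partial_e.
\]
Hence $l^j\partial_e\pi_\phi\in E_\phi$ for every $j$. This forces $\partial_e\pi_\phi=0$, which is impossible for a probability density.
\end{proof}

\section{Examples}\label{sec:examples}
We close by computing the exponent in Theorem \ref{thm:main}(ii) for the control costs of \citet[Section 5]{feng2026}, and by locating the source of the parameter cost.

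\paragraph{Independent and interacting double wells.}
For $c(u)=\sum_i(u_i^2-1)^2$, every block is a coordinate axis, so $n_*=1$. The exponent is $2$ for $d=n=1$ and $17$ for $d=n=16$. For
\[
c(u)=\sum_{i=1}^n\frac\kappa4(u_i^2-a^2)^2+\frac g2\Big(\sum_{i=1}^nu_i\Big)^2,\qquad\kappa,g>0,
\]
the differences of Hessians span the diagonal matrices. An invariant subspace is therefore a coordinate subspace, and it must also be invariant under $\mathbf1\mathbf1^\top$. Hence $n_*=n$, however weak the coupling. With $d=100$, $n=6$ and any $B$ of rank six, $m(d,\eps)=(\ln(1/\eps))^{106+o(1)}$.

\paragraph{A convex perturbation of the linear-quadratic model.}
Let $c(u)=\frac12u^\top Ru+\eta|u|^4$ with $R\succ0$ and $\eta>0$. The Hessians of $|u|^4$ span all symmetric matrices, so $n_*=n$. Thus $O(nd)$ parameters are exact at $\eta=0$, while each fixed $\eta>0$ requires $(\ln(1/\eps))^{d+n+o(1)}$ of them. All Gibbs laws here are strongly log-concave, so the parameter cost does not come from multimodality or slow mixing.

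\paragraph{Comparison with the Fisher--Rao flow.}
Nor does it come from the complexity of the Gibbs targets. Under Assumption \ref{ass:cost} they form the family $\pi\propto\exp((\bar z(x)\cdot u-c(u))/\lambda)$, $\bar z\in\cV$, which has at most $n(d+1)$ parameters. The Fisher--Rao policy flow \citep{kerimkulov2023} sets $\partial_\tau\ln\pi$ equal to the centered version of $z_\tau\cdot u-c-\lambda\ln\pi$. It preserves this family exactly, with $\partial_\tau\bar z=\lambda(z_\tau-\bar z)$. The growth in Theorem \ref{thm:main} is therefore the price of following the Langevin transport toward a moving target.

\end{document}
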